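# When Can an Observer Learn from Its Own Estimates? History Stack Purging and Kalman Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback concurrent learning trains an observer on its own state estimates and periodically replaces the training data. This paper determines when that loop is stable, in continuous time and without noise. The learned correction cannot leave the range of the observer gain, so the model error is taken to lie in that range. For linear plants satisfying a mild rank condition, every stabilizing gain that moves an eigenvalue is destabilized by a periodic schedule of two sinusoids, despite full-rank stacks and arbitrarily long dwell times. For least-squares refitting with a constant Gram matrix, on a nonlinear plant that can be returned to rest, the weights are bounded uniformly over all time-dependent features if and only if the gain satisfies a return difference inequality in some constant metric. For linear plants, under controllability and observability, these are exactly the Kalman gains. If the associated process noise covariance is positive definite, the tolerable deviations of the Gram matrix are exactly the square-summable ones. Finally, under a Riccati inequality, an anchored update yields an explicit error radius, which guarantees safety when the robust barrier constraint is feasible.

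## I. Introduction

A robust control barrier function (CBF) certifies safety only if the state estimation error stays inside a known ball [2]. When the drift is unknown, Ogri, Qureshi, Bell, Makumi, and Kamalapurkar [1] obtain the estimate from a neural network observer trained by integral concurrent learning (ICL). Since the state is not measured, the history stack is filled with the observer's own estimates. It is purged repeatedly, in the expectation that each new stack is more accurate than the last. The observer is thus its own teacher, and its gain is required only to be stabilizing. Which gains make this loop stable?

Purging was developed in [3] and used under output feedback in [4], [5], and [1]. These analyses treat the error in the stored labels as a disturbance and conclude ultimate boundedness. The recent result in [6] proceeds similarly with a frozen stack. The same loop appears in data assimilation, where a model is retrained on its analysis increments. For a discrete-time linear Kalman filter with a constant bias, Bach [7] proves that the iteration removes the innovation bias geometrically. He notes that convergence of the state-dependent iteration does not appear to have been studied.

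Positive realness is a classical sufficient condition for pseudo-linear regression [8], [9] and for adaptive observers [10], and weighted versions are used for multivariable systems [11]. Averaging gives instability criteria for linear systems with a prescribed regressor [12]. The converse theorems in [13] concern a prescribed supply rate and arbitrary passive or small-gain feedback. These results do not characterize the gains that tolerate purging.

This paper gives such a characterization in the continuous-time, noise-free setting. Theorem 1 shows that, for linear plants, rank and dwell-time conditions do not stabilize the law of [1] under any gain that moves an eigenvalue. Theorem 2 shows, for nonlinear multi-output plants, that least-squares refitting at a constant Gram matrix is uniformly stable exactly when the return difference inequality of inverse optimal control [14], [15] holds. Theorem 3 finds, for linear plants, the sharp threshold on the drift of the Gram matrix. Theorem 4 applies the characterization to safety.

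The sufficiency arguments are batch versions of the classical passivity argument. The instability theorem, the converse, and the threshold appear to be new. The converse ends with a separation argument modeled on the lossless S-procedure [16].

## II. Problem Formulation and Preliminaries

### A. System Description

Consider the plant and observer

$$\dot x=f(x)+g(x)u,\qquad y=Cx,\tag{1}$$

$$\dot{\hat x}=\bar f(\hat x)+\hat\theta\,\phi(\hat x,t)+g(\hat x)u+Ke,\qquad e=y-C\hat x.\tag{2}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^q$, $\hat\theta\in\mathbb R^{n\times p}$, and $K$ has full column rank. The functions $f,g,\bar f$ are locally Lipschitz and $f(0)=0$. The nominal drift $\bar f$ is $Ax$ in [1]. As in [1], the features $\phi$ may depend on time. They are locally Lipschitz in $\hat x$, and both $\phi$ and $u$ are piecewise continuous in $t$.

Let $\xi=\hat x-x$. Norms are Euclidean or Frobenius, $\|\Theta\|_W^2=\operatorname{tr}(\Theta^\top W\Theta)$, and $\rho$ denotes the spectral radius.

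### B. Update Laws

Let $0=T_0<T_1<\cdots$ be the purge times and $\mathcal I_s=[T_{s-1},T_s)$. The label generated by the observer is

$$\ell=\dot{\hat x}-\bar f(\hat x)-g(\hat x)u=\hat\theta\phi+Ke.$$

*ICL law.* During $\mathcal I_{s-1}$, the integrals $(\mathcal Y_i,\mathcal Z_i)$ of $(\phi,\ell)$ over $M$ windows of length $\Delta$ are stored. On $\mathcal I_s$,

$$\dot{\hat\theta}=k_\theta\sum_{i=1}^M\frac{(\mathcal Z_i-\hat\theta\mathcal Y_i)\mathcal Y_i^\top}{1+\kappa\|\mathcal Y_i\|^2}.\tag{3}$$

The first stack is empty. This is the law of [1] with identity adaptation matrix and without the projection, which is inactive near zero. The Gram matrix of the stack is $\sum_i\mathcal Y_i\mathcal Y_i^\top/(1+\kappa\|\mathcal Y_i\|^2)$.

*Refit law.* Law (3) relaxes toward a least-squares fit of the stack. Its idealization stores every instant, holds $\hat\theta=\hat\theta_s$ on $\mathcal I_s$, and then jumps to the minimizer of $\int_{\mathcal I_s}\|\ell-\theta\phi\|^2$:

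$$\hat\theta_{s+1}=\hat\theta_s+KE_s\Sigma_s^{-1},\qquad E_s=\int_{\mathcal I_s}e\phi^\top,\quad \Sigma_s=\int_{\mathcal I_s}\phi\phi^\top\succ0.\tag{4}$$

*Anchored law.* Fix $G\succ0$ and require $\Sigma_s\preceq G$. Adding the penalty $\operatorname{tr}\big((\theta-\hat\theta_s)(G-\Sigma_s)(\theta-\hat\theta_s)^\top\big)$ gives

$$\hat\theta_{s+1}=\hat\theta_s+KE_sG^{-1}.\tag{5}$$

Replacing $\phi$ by $G^{-1/2}\phi$ normalizes $G$, so we take $G=I$ throughout.

### C. Directions That Are Never Learned

The following observation has a constant-bias analogue in [7].

**Proposition 1.** Suppose the columns of $\hat\theta(0)$ lie in the range of $K$, for instance $\hat\theta(0)=0$. Under each of the three laws, $\hat\theta(t)=K\Theta(t)$ for some $\Theta(t)\in\mathbb R^{q\times p}$.

Suppose also that $\bar f=Ax$, $g=B$, $CK$ is invertible, and $FA$ is Hurwitz on $\ker C$, where $F=I-K(CK)^{-1}C$. Let $x^\circ$ be the untrained reduced-order observer

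$$x^\circ=z^\circ+K(CK)^{-1}y,\qquad \dot z^\circ=F(Ax^\circ+Bu),\qquad z^\circ(0)\in\ker C.$$

Then $\limsup\|\hat x-x^\circ\|\le c\limsup\|e\|$, with $c$ depending only on $A,C,K$.

*Proof.* Let $F$ be any matrix with $FK=0$. If $F\hat\theta=0$ before a purge, every stored label has $F\ell=0$. Each law then preserves $F\hat\theta=0$ until the next purge.

For the second claim, $z=F\hat x$ obeys $\dot z=F(A\hat x+Bu)$, and $\hat x=z+K(CK)^{-1}(y-e)$. Hence $z-z^\circ$ solves a Hurwitz system on $\ker C$ driven by $-FAK(CK)^{-1}e$. ∎

Training that removes the output error therefore reproduces $x^\circ$, whether or not $x^\circ$ is close to $x$. The true drift is reachable only under the following assumption.

**Assumption 1.** There is $\Theta^*$ with $f(x)=\bar f(x)+K\Theta^*\phi(x,t)$, and $\hat\theta(0)=K\Theta(0)$.

With $\tilde\Theta=\Theta-\Theta^*$ and $\delta=\tilde\Theta\phi$, the loop becomes

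$$\dot x=f(x)+g(x)u,\qquad \dot{\hat x}=f(\hat x)+g(\hat x)u+Kr,\qquad r=\delta+e.\tag{6}$$

Thus $K\delta$ is the error of the model and $Kr$ is the error of the label. Every choice of features is consistent with Assumption 1, by taking $\bar f=f$ and $\Theta^*=0$.

**Definition 1.** A *run* is a solution of (6) under (4) or (5), for some input and features. It is *balanced* if $\Sigma_s=I$ for all $s$, in which case the two laws coincide. It is *from rest* if $x(0)=\hat x(0)=0$. An *experiment* is a solution of (6) from rest on a compact interval, with $u$ and $\delta$ treated as free piecewise continuous inputs.

**Problem 1.** Determine the gains $K$ and the Gram matrices $\Sigma_s$ for which the weights remain bounded.

For a linear plant $f=Ax$, $g=B$, write $A_K=A-KC$. The transfer function from $\delta$ to $r$ is

$$S(\lambda)=I-C(\lambda I-A_K)^{-1}K,\qquad S(j\omega)=I+\frac{jCK}{\omega}+O(\omega^{-2}).\tag{7}$$

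Its determinant is $\chi_A/\chi_{A_K}$, the ratio of the characteristic polynomials.

## III. Instability Under Rank and Dwell-Time Conditions

At high frequency, a purge acts on the weight error almost as a rotation, in a metric set by the excitation. The following theorem combines rotations in two nearby metrics into an expansion.

**Theorem 1.** Let $f=\bar f=Ax$ and $g=B$. Let $b\in\operatorname{range}B$ be such that $b$ and $Ab$ are linearly independent, and let $\phi=H\hat x$ with $H[\,b\ \ Ab\,]=I_2$. Let $A_K$ be Hurwitz with $\chi_{A_K}\ne\chi_A$. Fix $\Delta,k_\theta,\eta>0$ and $\kappa\ge0$. There are two sinusoidal plant trajectories $x^1,x^2$, between which the plant can be steered in unit time, and a periodic sequence $i(s)\in\{1,2\}$, such that the following hold.

(a) The window integrals of $Hx^1$ and $Hx^2$ have positive definite mean-square matrices that agree within a factor $1\pm\eta$.

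(b) For all $M,\sigma,\bar x>0$ there are $t^*,\varrho>0$ with the following property. Suppose $\|x\|\le\bar x$ and $x=x^{i(s)}$ on $[T_{s-1}+1,T_s]$. Suppose the stack recorded on $\mathcal I_s$ consists of any $M$ windows in $[T_{s-1}+t^*,T_s]$ with Gram matrix at least $\sigma I$. Then, from $\xi(0)=0$ and suitable arbitrarily small $\tilde\Theta(0)$, the ICL law (3) makes $\|\tilde\Theta(T_s)\|$ grow geometrically until it exceeds $\varrho$.

*Proof.* *Step 1: the steady-state purge map.* Let

$$v_\omega=j\omega H(j\omega I-A)^{-1}b,\qquad \Psi_\omega=[\operatorname{Re}v_\omega\ \ \operatorname{Im}v_\omega].$$

Expansion at infinity gives $\operatorname{Re}v_\omega=(1,0)^\top+O(\omega^{-2})$ and $\operatorname{Im}v_\omega=(0,-1/\omega)^\top+O(\omega^{-3})$. Hence, for fixed $\gamma>0$, we have $\operatorname{diag}(1,-\omega)\Psi_{\gamma\omega}\to\operatorname{diag}(1,1/\gamma)$, and so

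$$\Psi_\omega^{-1}\Psi_{\gamma\omega}\to\Lambda:=\operatorname{diag}(1,1/\gamma).\tag{8}$$

Call $\omega>0$ admissible if $\chi_A(j\omega)\neq0$, $\Psi_\omega$ is invertible, and $\omega\Delta\notin2\pi\mathbb Z$. Only a discrete set is excluded. For admissible $\omega$, define an invertible linear map $L_\omega$ on $\mathbb R^{q\times2}$ by

$$(L_\omega\Theta)v_\omega=S(j\omega)\Theta v_\omega .$$

Associate with $\omega$ the trajectory $\operatorname{Re}\big(\alpha(j\omega I-A)^{-1}be^{j\omega t}\big)$. Choose $\alpha\in\mathbb C$ so that the window integral of $Hx$ ending at $t$ is $\mathcal Y(t)=\operatorname{Re}(v_\omega e^{j\omega t})$. These trajectories lie in the controllable subspace of $(A,b)$, so uniformly bounded inputs steer between any two fixed ones in unit time.

The mean square of $\mathcal Y$ is $\frac12\Psi_\omega\Psi_\omega^\top$. For $\delta=\Theta Hx$, the steady-state window integral of $r$ is exactly $(L_\omega\Theta)\mathcal Y(t)$. This is why the selection of windows is immaterial.

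*Step 2: an expanding product.* If $\rho(S(j\omega))>1$ for some $\omega$, then $\rho(L_\omega)>1$ for some admissible $\omega$, and we use that frequency for both trajectories. So assume $\rho(S(j\omega))\le1$ for all $\omega$.

By the maximum principle, $|\det S|\le1$ on the closed right half-plane. Write $\det S=1+c\lambda^{-k}+\cdots$ with $c\ne0$ real. If $k\ge2$, then $c\lambda^{-k}>0$ on one of the rays $\arg\lambda\in\{0,\pi/k\}$, a contradiction. Thus $k=1$ and $\operatorname{tr}CK=-c\ne0$.

By (7), $S(j\omega)^{\lfloor t\omega\rfloor}\to\exp(jtCK)$ for $t>0$. This limit has spectral radius at most one. Since the eigenvalues of $CK$ occur in conjugate pairs, they must all be real. Choose a real eigenpair $CKw=\mu w$ with $\mu\ne0$, and set $t=\pi/(2|\mu|)$.

In the coordinates $\Theta\Psi_\omega$, the map $L_\omega^{\lfloor t\omega\rfloor}$ converges. Its limit sends $wz$, for a row vector $z\in\mathbb R^2$, to $\pm wz\mathcal J$, where $\mathcal J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. By (8), the product

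$$L=L_{\gamma\omega}^{\lfloor t\gamma\omega\rfloor}L_\omega^{\lfloor t\omega\rfloor}$$

converges in the same coordinates to a map sending $wz$ to

$$wz\mathcal J\Lambda\mathcal J\Lambda^{-1}=wz\operatorname{diag}(-1/\gamma,-\gamma).$$

Take $\gamma>1$ close to one, and then $\omega$ large with $\omega$ and $\gamma\omega$ admissible. Then $\rho(L)>1$, and (8) gives (a). The factors of $L$ define $i(s)$. Write $L_s$ for the factor used on $\mathcal I_s$.

*Step 3: the actual law.* Here $\Theta^*=0$. On $\mathcal I_s$, (3) reads $\dot\Theta=-k_\theta(\Theta-\bar\Theta_s)\Gamma_s$, where $\bar\Theta_s$ is the weighted least-squares fit of the active stack and $\Gamma_s\succeq\sigma I$. On $\mathcal I_1$, $\Theta$ is constant and we put $\bar\Theta_1=\Theta(0)$. Let

$$m_s=\|\bar\Theta_s\|+\|\Theta(T_{s-1})\|+\|\xi(T_{s-1})\|.$$

Below, $c$ and $\beta$ denote positive constants independent of $s$, $t^*$, and the purge times. On $\mathcal I_s$,

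$$\|\Theta(t)-\bar\Theta_s\|\le m_se^{-k_\theta\sigma(t-T_{s-1})},\qquad \dot\xi=A_K\xi+K\Theta H(x+\xi).$$

For small $m_s$, a quadratic Lyapunov function for $A_K$ gives $\|\xi\|\le cm_s$. Put $\nu=e^{-\beta t^*}+m_s$. By variation of constants, after time $T_{s-1}+t^*$ the error $\xi$ is within $c\nu m_s$ of the periodic solution of $\dot z=A_Kz+K\bar\Theta_sHx^{i(s)}$.

By Step 1, each stored integral of $r$ is then within $c\nu m_s$ of $(L_s\bar\Theta_s)\mathcal Y_i$. The $\mathcal Y_i$ are bounded and $\Gamma_{s+1}\succeq\sigma I$, so

$$\|\bar\Theta_{s+1}-L_s\bar\Theta_s\|+\|\Theta(T_s)-\bar\Theta_s\|\le c\nu m_s,\qquad \|\xi(T_s)\|\le c\|\bar\Theta_s\|+c\nu m_s .$$

Since $L_s$ is invertible, induction gives $m_s\le c_1\|\bar\Theta_s\|$ for a fixed large $c_1$, as long as $\nu$ is small. One period of the schedule therefore sends $\bar\Theta$ to $L\bar\Theta+O(\nu)\|\bar\Theta\|$.

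Split $\bar\Theta=z_++z_-$ along the eigenvalues of $L$ of maximal modulus and the remaining ones. In adapted norms, $\|Lz_+\|\ge\lambda_+\|z_+\|$ and $\|Lz_-\|\le\lambda_-\|z_-\|$, with $\lambda_+>\max(1,\lambda_-)$. For small $\nu$, the cone $\|z_-\|\le\|z_+\|$ is invariant and $\|z_+\|$ grows geometrically in it. Taking $t^*$ large, $\varrho$ small, and $\Theta(0)\neq0$ in this cone proves (b). ∎

*Remark 1.* The input in Theorem 1 is prescribed, and projection would keep the weights bounded. The theorem therefore does not contradict ultimate boundedness in [1]. It shows that a Hurwitz gain, full-rank stacks, and long dwell times do not make successive stacks more accurate.

## IV. Stability Analysis

Theorem 1 uses a varying Gram matrix. This section first holds the Gram matrix fixed, and then determines how much it may vary.

### A. Constant Gram Matrix

**Assumption 2.** For every $\varrho>0$, every experiment can be continued with $\delta=0$ and a suitable input until $\|(x,\hat x)\|<\varrho$.

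**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

(i) There are $c,\tau>0$ such that every balanced run from rest, with $p=2q$ and intervals of length at least $\tau$, satisfies $\|\tilde\Theta_s\|\le c(1+\|\tilde\Theta_1\|)$ for all $s$.

(ii) There is $W\succ0$ such that every experiment satisfies the return difference inequality

$$\int\|r\|_W^2\le\int\|\delta\|_W^2=\int\|r+C\xi\|_W^2.\tag{9}$$

(iii) There is $W\succ0$ such that every anchored run from rest, with any $p$, satisfies $\|\tilde\Theta_s\|_W\le\|\tilde\Theta_1\|_W$ for all $s$.

Statement (i) involves no metric, so $W$ has to be constructed. The idea is that one purge can transfer the energy gained in any experiment to $X_s=\tilde\Theta_s\tilde\Theta_s^\top$, and that these transfers add up. Two lemmas are needed.

**Lemma 1.** For an anchored run and any $W\succ0$,

$$\|\tilde\Theta_{s+1}\|_W^2-\|\tilde\Theta_s\|_W^2\le\int_{\mathcal I_s}\big(\|r\|_W^2-\|\delta\|_W^2\big).$$

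*Proof.* The left side equals $2\int_{\mathcal I_s}\delta^\top We+\|E_s\|_W^2$. Since $\Sigma_s\preceq I$, Bessel's inequality gives $\|E_s\|_W^2\le\int_{\mathcal I_s}\|e\|_W^2$. ∎

For an experiment, define $U=\int\delta\delta^\top$ and $D=\int(rr^\top-\delta\delta^\top)$.

**Lemma 2.** Let Assumption 2 hold and $p=2q$. Suppose a balanced run from rest has been constructed up to $T_{s-1}$, and an experiment satisfies $U\preceq X_s$. For any $\mu,\tau>0$, the run can be extended by a balanced interval of length at least $\tau$ so that

$$X_{s+1}\succeq X_s+D-\mu I.$$

*Proof.* We construct $(u,\delta)$ in three phases, and then find features that generate them.

First, use Assumption 2 with $\delta=0$ to reach $\|(x,\hat x)\|<\varrho$. This phase adds a positive semidefinite matrix to $\int rr^\top$.

Second, for a time $\tau$, apply $u=0$ and

$$\delta(t)=(X_s-U)^{1/2}\sqrt{2/\tau}\,\big(\cos(2\pi kNt/\tau)\big)_{k=1}^q,$$

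where $N$ is an integer and $t$ is measured from the start of the phase. This adds exactly $X_s-U$ to $\int\delta\delta^\top$. The primitive $d$ of $\delta$ is $O(1/N)$, and $z=\hat x-Kd$ solves

$$\dot x=f(x),\qquad \dot z=f(z+Kd)+KC(x-z-Kd).$$

By Gronwall's inequality, $(x,\hat x)\to0$ uniformly on this phase as $\varrho\to0$ and $N\to\infty$. Its contribution to $\int rr^\top$ therefore tends to $X_s-U$.

Third, replay the inputs of the experiment. This adds $U$ to $\int\delta\delta^\top$. By continuous dependence on initial conditions, its contribution to $\int rr^\top$ tends to $U+D$.

Thus, for small $\varrho$ and large $N$,

$$\int_{\mathcal I_s}\delta\delta^\top=X_s,\qquad \int_{\mathcal I_s}rr^\top\succeq X_s+D-\mu I.$$

Choose a vector $\psi$ of $2q$ orthonormal piecewise continuous functions on $\mathcal I_s$ whose span contains the components of $\delta$ and $r$. Write $\delta=\Theta_0\psi$. Since $\Theta_0\Theta_0^\top=\tilde\Theta_s\tilde\Theta_s^\top$, we have $\Theta_0=\tilde\Theta_sO$ for an orthogonal matrix $O$.

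Set $\phi=O\psi$. Then $\Sigma_s=I$ and $\tilde\Theta_s\phi=\delta$, so the constructed signals extend the run. Finally, $\tilde\Theta_{s+1}=\int r\phi^\top$ and $r=\tilde\Theta_{s+1}\phi$, which gives $X_{s+1}=\int rr^\top$. ∎

*Proof of Theorem 2.* Summing Lemma 1 gives (ii)⇒(iii). Equivalence of norms gives (iii)⇒(i).

For (i)⇒(ii), let $\mathcal K$ be the closed convex cone generated by the matrices $D$ of all experiments, and let $\mathcal P=\{Z\succeq0:\operatorname{tr}Z=1\}$. If $\mathcal K\cap\mathcal P$ is empty, strict separation gives a symmetric $W$ with $\operatorname{tr}(WD)\le0$ on $\mathcal K$ and $\operatorname{tr}(WZ)>0$ on $\mathcal P$. This is (ii).

Suppose instead that $Z\in\mathcal K\cap\mathcal P$, and fix $m>0$. Rational approximation gives an integer $l\ge1$ and experiments $1,\dots,k$, with repetitions allowed, such that

$$\frac1l\sum_{i=1}^kD_i\succeq mZ-\tfrac14I.$$

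Start from $X_1=lNI$. Apply Lemma 2 to these experiments cyclically, $N$ times, with $\mu=l/(4k)$. After $i\le N$ cycles,

$$X\succeq l(N-i/2)I+ilmZ\succeq\tfrac12lNI.$$

Within a cycle, this lower bound decreases by an amount independent of $N$. The hypothesis $U\preceq X$ of Lemma 2 therefore holds at every step when $N$ is large.

At the end, $\operatorname{tr}X\ge lNm=(m/q)\operatorname{tr}X_1$. Taking $m$ and then $N$ large contradicts (i). ∎

Call $K$ a *Kalman gain* if, for some $P\succ0$, $R\succ0$, and $Q\succeq0$,

$$K=PC^\top R^{-1},\qquad AP+PA^\top+Q-PC^\top R^{-1}CP=0.\tag{10}$$

**Corollary 1.** Let the plant be linear and let Assumption 1 hold. Let $(A,C)$ be observable, $(A,K)$ controllable, and $A_K$ Hurwitz. Then (i)–(iii) hold if and only if $K$ is a Kalman gain. For $q=1$, this is equivalent to $|S(j\omega)|\le1$ for all $\omega$.

*Proof.* Assumption 2 holds because states reached from zero can be steered back to zero, and $A_K$ is Hurwitz. What remains is Kalman's inverse optimality argument [14].

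We have $\dot\xi=A\xi+Kr$. For a controllable linear system, a quadratic supply has nonnegative integral along all trajectories from zero if and only if it admits a positive semidefinite quadratic storage function [17]. Thus (9) is equivalent to the existence of $\Pi\succeq0$ with

$$2\xi^\top\Pi(A\xi+Kr)\le2r^\top WC\xi+\|C\xi\|_W^2\quad\text{for all }\xi,r.$$

Equivalently, $\Pi K=C^\top W$ and $\bar Q:=C^\top WC-\Pi A-A^\top\Pi\succeq0$.

If $\Pi\xi=0$, then $C\xi=0$ and $\xi^\top\bar Q\xi=0$. Hence $\bar Q\xi=0$ and $\Pi A\xi=0$. So $\ker\Pi$ is an $A$-invariant subspace of $\ker C$, and observability gives $\Pi\succ0$.

The substitution $P=\Pi^{-1}$, $R=W^{-1}$, $Q=P\bar QP$ gives (10), and it is reversible. The scalar statement follows from Parseval's identity and causality. ∎

### B. Varying Gram Matrix

The following theorem shows that the tolerable deviation from a constant Gram matrix is governed by its square.

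**Theorem 3.** Under the hypotheses of Corollary 1, let $a_s\in[0,\frac12]$. Consider runs of the refit law (4) with

$$(1-a_s)I\preceq\Sigma_s\preceq(1+a_s)I.$$

(a) If $K$ is a Kalman gain with $Q\succ0$ and $\sum_sa_s^2<\infty$, every such run has bounded weights.

(b) If $K$ is not a Kalman gain, or if $\sum_sa_s^2=\infty$, some such run from rest has unbounded weights. It can be chosen with $p=2q$, an arbitrarily small initial error, and an arbitrarily long minimum dwell time.

*Proof.* When $K$ is a Kalman gain, put $\Pi=P^{-1}$, $W=R^{-1}$, and $V=\xi^\top\Pi\xi$.

(a) For some $c_0>0$,

$$\dot V=\|\delta\|_W^2-\|r\|_W^2-\xi^\top\Pi Q\Pi\xi\le-2\delta^\top We-(1+c_0)\|e\|_W^2.$$

Let $\eta_s^2=\int_{\mathcal I_s}\|e\|_W^2$, so that $\|E_s\Sigma_s^{-1/2}\|_W\le\eta_s$. Write

$$E_s\Sigma_s^{-1}=E_s+E_s\Sigma_s^{-1/2}(\Sigma_s^{-1/2}-\Sigma_s^{1/2}).$$

The last factor has operator norm at most $a_s/\sqrt{1-a_s}$. Hence $\mathcal E_s=V(T_{s-1})+\|\tilde\Theta_s\|_W^2$ satisfies

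$$\mathcal E_{s+1}-\mathcal E_s\le\frac{2a_s}{\sqrt{1-a_s}}\,\eta_s\|\tilde\Theta_s\|_W-\Big(c_0-\frac{a_s}{1-a_s}\Big)\eta_s^2.$$

For large $s$, the last parenthesis is at least $c_0/2$. Maximizing over $\eta_s$ gives $\mathcal E_{s+1}\le(1+4a_s^2/c_0)\mathcal E_s$, which proves (a).

(b) *Case 1: $K$ is not a Kalman gain.* By Corollary 1 and the proof of Theorem 2, there is $Z\in\mathcal K\cap\mathcal P$. Start from $X_1=\epsilon I$. In stage $k=1,2,\dots$, choose a finite nonnegative combination

$$\sum_i\lambda_iD_i\succeq Z-2^{-k-2}\epsilon I.$$

By linearity, experiments can be rescaled. Apply Lemma 2 for $N_k$ cycles to the experiments scaled by $(\lambda_i/N_k)^{1/2}$, with total tolerance $2^{-k-2}\epsilon$.

After every cycle, $X\succeq\epsilon I/2$. The matrices $U$ and the losses within a cycle are $O(1/N_k)$, so the lemma applies when $N_k$ is large. After stage $k$, $X\succeq\epsilon I/2+kZ$. This balanced run is unbounded.

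*Case 2: $K$ is a Kalman gain and $\sum a_s^2=\infty$.* Here $WCK=K^\top\Pi K\succ0$. Let $\tilde\Theta_s\neq0$ and $a=a_s$. Choose an orthonormal basis $z_1,\dots,z_{2q}$ in which $z_1$ is a top right singular vector of $\tilde\Theta_s$ and $\tilde\Theta_sz_2=0$. Put

$$n_\pm=(z_1\pm z_2)/\sqrt2,\qquad \zeta=\tilde\Theta_sn_+=\tilde\Theta_sn_-.$$

On an interval of length $\tau\in(2\pi/\omega)\mathbb N$, use $u=0$ and

$$\phi=\sqrt{2/\tau}\,\Big(\sqrt{1+a}\;n_+\cos\omega t-n_-\sin\omega t+\sum_{k\ge3}z_k\cos\omega_kt\Big),$$

where the $\omega_k>\omega$ are distinct integer multiples of $\omega$. Then $\Sigma_s=I+an_+n_+^\top$.

Transients contribute $O(\tau^{-1/2})$ to $E_s$. As $\tau\to\infty$, the refit therefore tends to the matrix $\Theta'$ given by

$$\sqrt{1+a}\,\Theta'n_++j\Theta'n_-=(\sqrt{1+a}+j)S(j\omega)\zeta,\qquad \Theta'z_k=\operatorname{Re}S(j\omega_k)\,\tilde\Theta_sz_k.$$

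The last vectors tend to $\tilde\Theta_sz_k$ as $\omega_k\to\infty$. By (7),

$$\|\Theta'n_+\|_W^2+\|\Theta'n_-\|_W^2=2\|\zeta\|_W^2+\frac{2a}{\omega\sqrt{1+a}}\,\zeta^\top WCK\zeta+O(\|\zeta\|^2/\omega^2).$$

Take $\omega=c_1/a$ with $c_1$ large, or take $\omega$ sufficiently large if $a=0$. Then take the $\omega_k$ and $\tau$ large. Since $\|\zeta\|^2\ge\|\tilde\Theta_s\|^2/(2q)$, there is a fixed $c>0$ for which we obtain

$$\|\tilde\Theta_{s+1}\|_W^2\ge(1+ca_s^2)(1-4^{-s})\|\tilde\Theta_s\|_W^2.$$

The product of these factors diverges. ∎

## V. Robust Safety

The anchored law needs no control over the Gram matrix beyond an upper bound. It therefore provides the error radius that a robust CBF requires [2].

Let $h$ be continuously differentiable with $\mathcal S=\{h\ge0\}$ compact. Let $\alpha$ be an extended class $\mathcal K$ function and $\mathcal U$ a compact input set. Let $\Omega$ be an open convex set containing $\mathcal S+\bar B(0,\varepsilon)$.

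**Assumption 3.** The functions $f,g$ are continuously differentiable. For some $\Pi\succ0$, $W\succ0$, and $\beta>0$, the Jacobian $J=\partial_x(f+gu)$ satisfies

$$\Pi J+J^\top\Pi-C^\top WC\preceq-\beta I\quad\text{on }\Omega\times\mathcal U,\tag{11}$$

and $K=\Pi^{-1}C^\top W$. Moreover, $\|\phi\|\le\bar\phi$ on $\Omega$, the intervals have length at most $\bar\phi^{-2}$, and $T_s\to\infty$.

**Theorem 4.** Let Assumptions 1 and 3 hold, and use the anchored law. Suppose $x(0)\in\mathcal S$ and

$$\xi(0)^\top\Pi\xi(0)+\|\tilde\Theta_1\|_W^2\le\lambda_{\min}(\Pi)\,\varepsilon^2.\tag{12}$$

Let $u=\pi(\hat x,t)\in\mathcal U$ be locally Lipschitz in $\hat x$, piecewise continuous in $t$, and satisfy

$$\nabla h(z)\big(f(z)+g(z)u\big)\ge-\alpha(h(z))\quad\text{for all }z\in\bar B(\hat x,\varepsilon).$$

Then $x(t)\in\mathcal S$ and $\|\xi(t)\|\le\varepsilon$ for all $t\ge0$, and $\xi\to0$. If also $\Sigma_s\succeq\sigma I$ for some $\sigma>0$, and $\phi$ is Lipschitz on $\Omega\times\mathcal I_s$ uniformly in $s$, then $\xi$ and $\tilde\Theta_s$ converge to zero exponentially.

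*Proof.* While $x,\hat x\in\Omega$, we have $\dot\xi=\bar J\xi+Kr$, where $\bar J$ is the average of $J$ over the segment from $x$ to $\hat x$. By (11), $V=\xi^\top\Pi\xi$ satisfies

$$\dot V\le\|\delta\|_W^2-\|r\|_W^2-\beta\|\xi\|^2.$$

Let $\mathcal E_s=V(T_{s-1})+\|\tilde\Theta_s\|_W^2$. Lemma 1 and the bound $\int_{\mathcal I_s}\|\delta\|_W^2\le\|\tilde\Theta_s\|_W^2$ give

$$\mathcal E_{s+1}\le\mathcal E_s-\beta\int_{\mathcal I_s}\|\xi\|^2,\qquad V(t)\le\mathcal E_s\quad(t\in\mathcal I_s).\tag{13}$$

By (12), $\|\xi\|\le\varepsilon$. The barrier inequality then holds at $z=x$, so $h(x)\ge0$. Both $x$ and $\hat x$ stay in a compact subset of $\Omega$, and these bounds extend to all time. Since $\xi$ is square integrable with bounded derivative, $\xi\to0$.

For the last claim, the interval lengths lie in $[\sigma\bar\phi^{-2},\bar\phi^{-2}]$. By (13), it suffices to show $\int_{\mathcal I_s}\|\xi\|^2\ge c\,\mathcal E_s$ for a fixed $c>0$. Divide $\xi$, $\delta$, and $\tilde\Theta_s$ by $\mathcal E_s^{1/2}$. The normalized $\xi$ and $\delta$ are uniformly bounded and uniformly Lipschitz on $\mathcal I_s$, and

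$$\dot\xi=(\bar J-KC)\xi+K\delta.$$

If no such $c$ exists, then $\sup\|\xi\|\to0$ along a sequence of intervals. The integrals of $K\delta$ over subintervals then tend to zero uniformly, so $\sup\|\delta\|\to0$. Finally, $\sigma\|\tilde\Theta_s\|^2\le\int\|\delta\|^2\to0$, which contradicts the normalization. ∎

*Remark 2.* The radius in (12) does not involve the optimal value function, whose unknown bounds are identified as a limitation in [1]. Replacing $W$ by $\lambda W$ with $\lambda\ge1$ preserves (11) and replaces $\Theta^*$ by $\Theta^*/\lambda$. With zero initial weights, the second term of (12) is then divided by $\lambda$.

## VI. Examples

The values below are computed from the transfer functions, without simulation.

### A. A Stabilizing Gain Is Not Enough

The first study in [1] uses

$$A=\begin{bmatrix}-0.6&-1\\0&0\end{bmatrix},\qquad C=[1\ \ 0],\qquad K=\begin{bmatrix}10.4\\-30\end{bmatrix},\qquad S(\lambda)=\frac{\lambda(\lambda+0.6)}{(\lambda+5)(\lambda+6)}.$$

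Since $|S(j\omega)|\le1$, this is a Kalman gain. Consider the linear plant with $B=(0,1)^\top$, and use the coordinates $(x_1,\dot x_1)$ as features. A steady-state purge at frequency $\omega$ multiplies the weight error on the right by

$$\operatorname{Re}S(j\omega)\,I+\operatorname{Im}S(j\omega)\begin{bmatrix}0&1/\omega\\-\omega&0\end{bmatrix}.$$

For the frequency cycle $5,40,40$, the product has trace $-1.739$ and determinant $0.193$, and hence an eigenvalue near $-1.62$. Each frequency is contracting on its own, yet the cycle diverges.

If the poles are instead placed at $-5\pm10j$, then $|S(15j)|\approx1.25$. A single sinusoid now increases the error by about a quarter at every purge.

With several outputs, a frequency-by-frequency eigenvalue test is insufficient. For $A=0$, $C=I_2$, and $K=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, we have $\rho(S(j\omega))<1$ at every frequency. However, $K$ is not diagonalizable, whereas $PR^{-1}$ always is. By Theorem 3, some balanced run diverges.

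### B. Unmatched Model Error

The nonlinear plant in the same study has $f(x)-Ax=(0,x_1^3)^\top$ and $g=(0,x_2)^\top$. With zero initial weights, Proposition 1 gives

$$\tfrac{d}{dt}(30\xi_1+10.4\xi_2)=-18\xi_1-30\xi_2+10.4(u\xi_2-x_1^3).$$

The network does not appear in this equation. Even if training made the output error identically zero, the hidden error would obey $\dot\xi_2=(u-30/10.4)\xi_2-x_1^3$.

## VII. Conclusion

For matched model errors and a constant Gram matrix, an observer can be refit to its own estimates, uniformly over all features, exactly when its gain satisfies the return difference inequality. For linear plants, pole placement does not ensure this property, whereas a Kalman design does. Even a Kalman gain fails if the deviations of the Gram matrix are not square summable. Anchoring the refit removes that failure and yields an explicit radius for robust safety.

The results have several restrictions. Theorem 1 treats the ICL law itself, while Theorems 2–4 treat the laws (4) and (5), which store every instant. The converses in Theorems 2 and 3 use time-dependent features, which [1] permits, and it is not shown that a fixed time-invariant network suffices for them. Theorem 3 leaves open nonzero square-summable deviations for Kalman gains that arise only from singular $Q$. Theorem 4 assumes that the barrier constraint is feasible. Measurement noise and the discrete-time iteration of [7] remain for future work.
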